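\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Linear Programs Solvable by Coordinate-Wise Minimization:
A Characterization and a Polynomial Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Programs Solvable by Coordinate-Wise Minimization}
\institute{}
\maketitle

\begin{abstract}
Coordinate-wise minimization can stall far from the optimum of a linear
program. For a family of linear programs with integer linear terms, Dlask and
Werner proved that all interior local minima are global if the matrix has
entries in $\{-1,0,1\}$ and at most two non-zeros per row. We replace this
sufficient condition by a necessary and sufficient one, which applies to all
integer matrices and can be tested in polynomial time. We also bound the number
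of iterations. If the condition holds and the variables are bounded, exact
cyclic updates with a suitable choice among the minimizers reach
accuracy~$\varepsilon$ in a number of cycles polynomial in the input size, the
magnitude of the matrix entries and $\log(1/\varepsilon)$. The class includes
the dual LP relaxations of precedence-constrained knapsack and of minimum cut
with a size constraint.
\end{abstract}

\section{Introduction}

\emph{Coordinate-wise minimization} visits the variables of a problem one at a
time and gives each the best value that the other variables allow. Its updates
are cheap, and it underlies the message-passing algorithms for MAP inference in
graphical models~\cite{Kolmogorov,Werner}. If the non-smooth part of a convex
objective is separable, the method can only stall at a global
minimum~\cite{Tseng}. Linear programs carry no such guarantee.

When a variable has a whole interval of best values, the choice among them
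matters. The \emph{relative interior rule}~\cite{WPD} takes a value from the
relative interior of this interval. A feasible point is an \emph{interior local
minimum} if each of its coordinates lies in the relative interior of the set of
minimizers over that coordinate. The basic question is for which problems all
such points are global minima.

Dlask and Werner~\cite{DW20} studied this question for
problem~\eqref{eq:problem} below, a form that covers the dual LP relaxations of
Max-2SAT, vertex cover and minimum cut. They proved that interior local minima
are global when the matrix has entries in $\{-1,0,1\}$ with at most two
non-zeros per row, and the linear coefficients are integers or are large. Their
proof verifies a half-integral dual solution by a computer-assisted case
analysis. The journal version~\cite{DW22} adds a second class, based on
acyclicity. Later work~\cite{DW23,Thesis} restates the question as the
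refutation-completeness of a constraint propagation rule. To our knowledge, no
description of the matrices with this property, and no efficient test for it,
has been given.

Convergence is a separate issue, and in~\cite{DW20} it is assumed. The general
convergence theorem of~\cite{WPD} gives no rate. Vor\'a\v{c}ek and
Werner~\cite{VW} prove convergence to a fixed point for a related update, using
an energy with exponentially large weights. They also show that choosing
midpoints can cycle on general polyhedra. For decomposable submodular
functions, which include cuts, Ene and Nguyen~\cite{EN} obtain linear rates
with polynomial constants by running randomized block-coordinate descent on a
quadratic reformulation.

In this paper, we determine all integer matrices for which the theorem
of~\cite{DW20} holds (Theorem~\ref{th:main}) and recognize them in polynomial
time (Theorem~\ref{th:test}). For all of them, we bound the number of exact
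coordinate updates needed on the linear program itself
(Theorem~\ref{th:rate}). As far as we know, this bound is new even for the
class of~\cite{DW20}.

\section{Reformulation of the Problem}

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The
rows and columns of a matrix $M$ are $M_{i:}$ and $M_{:j}$, and $e_i$ is the
$i$-th standard basis vector. The problem considered in~\cite{DW20} is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\;\;&\sum_{i=1}^m (w_i-\varphi_i)^+ + a^T\varphi+b^T\lambda
 +\sum_{j=1}^p\bigl(v_j+A_{:j}^T\varphi+B_{:j}^T\lambda\bigr)^+\\
&\underline\varphi\le\varphi\le\overline\varphi,\qquad
 \underline\lambda\le\lambda\le\overline\lambda ,
\end{aligned}
\end{equation}
with variables $\varphi\in\R^m$ and $\lambda\in\R^n$. The vectors $v,w$ are
real. The bounds may be infinite, and each lower bound is smaller than the
corresponding upper bound. We allow arbitrary matrices $A\in\Z^{m\times p}$ and
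$B\in\Z^{n\times p}$, and denote by $C$ the matrix formed by the rows of both.

Call $(a,b)$ \emph{admissible} if
\begin{itemize}
\item each $a_i$ is an integer or lies outside
 $[-\|A_{i:}\|_1,\,\|A_{i:}\|_1+1]$, and
\item each $b_i$ is an integer or lies outside
 $[-\|B_{i:}\|_1,\,\|B_{i:}\|_1]$.
\end{itemize}
The coefficients allowed in~\cite{DW20} are admissible. From now on, `norm'
means the $\ell_1$-norm.

We will work with the unconstrained \emph{normal form}
\begin{equation}\label{eq:normal}
\min_{\xi\in\R^r}\;F(\xi)=c^T\xi+\sum_{j=1}^N t_j(\xi)^+,
\qquad t(\xi)=v+M^T\xi,
\end{equation}
where $M\in\Z^{r\times N}$, $c\in\Z^r$ and $v\in\R^N$. As stressed
in~\cite{DW20}, a reformulation can change the interior local minima, so the
passage to~\eqref{eq:normal} needs a proof.

\begin{lemma}\label{le:normal}
Let $(a,b)$ be admissible and let $L$ be the largest norm of a row of~$C$.
Then \eqref{eq:problem} has a normal form in the variables
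$\xi=(\varphi,\lambda)$ such that:
\begin{itemize}
\item $M$ arises from $C$ by appending at most $3r$ columns with a single
 non-zero entry each, and its rows have norm at most $5L+9$;
\item the two problems have the same coordinate minimizers at every point of
 the box, the same interior local minima and the same global minima;
\item the objectives differ by a fixed constant at all global minima and at all
 points reached from the box by at least one cycle of exact updates.
\end{itemize}
\end{lemma}

\begin{proof}
If a coefficient lies outside its interval above, the objective is strictly
monotone in that variable, in a direction independent of the other variables.
Replacing the coefficient by $\pm(L+2)$, with the same sign, preserves this and
changes no set of coordinate minimizers. Exact updates and global minima put
such a variable at the corresponding bound, where the objective has changed by
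a constant. (If that bound is infinite, neither exists.)

All linear coefficients are now integers, and all slopes along coordinates are
at most $2L+3$ in absolute value. Replace each finite bound by the penalty
$(2L+4)(\xi_i-\overline\xi_i)^+$ or $(2L+4)(\underline\xi_i-\xi_i)^+$. Moving a
variable that violates a bound back to that bound then strictly decreases the
objective, so the coordinate minimizers and the global minima are unchanged.
Each penalty and each term $(w_i-\varphi_i)^+$ becomes a column with one
non-zero entry, with the corresponding offset appended to~$v$. \qed
\end{proof}

\section{Main Result}

We call an integer matrix $M$ \emph{tame} if
\begin{equation}\label{eq:tame}
\sum_i\bigl(\|M_{i:}\|_1-2\bigr)|u_i|\;\le\;\|M^Tu\|_1
\qquad\text{for all real vectors }u .
\end{equation}
A \emph{trimming} of $M$ is an integer matrix $M'$ of the same size in which
each $M'_{ij}$ lies between $0$ and $M_{ij}$ inclusive. An \emph{obstruction}
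is a trimming in which some row of norm at least~3 is a linear combination of
the other rows of norm at least~2.

\begin{theorem}\label{th:main}
For integer matrices $A,B$, the following are equivalent.
\begin{itemize}
\item[(i)] For all admissible $(a,b)$, all $v,w$ and all bounds, every interior
 local minimum of~\eqref{eq:problem} is a global minimum.
\item[(ii)] The matrix $C$ is tame.
\item[(iii)] The matrix $C$ has no obstruction.
\end{itemize}
\end{theorem}

If all rows have norm at most~2, the left-hand side of~\eqref{eq:tame} is
non-positive, which gives the theorem of~\cite{DW20}.

\begin{theorem}\label{th:test}
It can be decided in polynomial time whether an integer matrix, given in
binary, is tame.
\end{theorem}

Quantifying over $(a,b)$ matters here. If the linear terms are prescribed along
with the matrix, the corresponding question is coNP-hard
(Appendix~\ref{ap:hard}).

Next we specify how to choose among the minimizers. Suppose that all bounds
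in~\eqref{eq:problem} are finite and take the normal form of
Lemma~\ref{le:normal}. Let $\Delta$ be the largest norm of a row of~$M$ and $d$
the largest number of non-zeros in a column. Let $R>0$ be an upper bound on
$F-\min F$ and on all $|t_j|$ over the box. Put
\[
\gamma=\frac1{24dN^2},\qquad
\Psi_\eta(\xi)=\sum_{j=1}^N\ln\Bigl(1+\frac{|t_j(\xi)|}{\eta}\Bigr),\qquad
\Phi_\eta=\frac{2\Delta}{\eta}F-\Psi_\eta .
\]
Start from any point of the box with $\eta=R$ and repeat the following
\emph{cycle}.
\begin{enumerate}
\item For $i=1,\dots,r$, find the interval $I$ of minimizers of $F$
 over~$\xi_i$. Set $\xi_i$ to any value in $\ri I$ within distance
 $\gamma\eta/(r\Delta)$ of the maximizer of $\Psi_\eta$ on~$I$.
\item If step 1 decreased $\Phi_\eta$ by less than $\gamma$, halve $\eta$.
\end{enumerate}
Every update is an exact coordinate minimization for~\eqref{eq:problem} and
obeys the relative interior rule. The function $\Psi_\eta$ only breaks ties. It
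is concave on~$I$, so the update can be found by bisection. The logarithmic
barrier is borrowed from interior-point methods, and the halving of~$\eta$ from
$\varepsilon$-scaling in auction algorithms~\cite{Bertsekas}.

\begin{theorem}\label{th:rate}
Let $C$ be tame, $(a,b)$ admissible and all bounds finite. For every
$\varepsilon\in(0,R]$, the objective of~\eqref{eq:problem} is within
$\varepsilon$ of its minimum after
\[
O\bigl(\Delta\,d\,N^3\log(NR/\varepsilon)\bigr)
\]
cycles, where the implied constant is absolute.
\end{theorem}

For matrices with entries in $\{-1,0,1\}$ we have $\Delta\le5p+9$, and for the
class of~\cite{DW20} we have $\Delta\le19$. Finite bounds are a mild
requirement. A rational instance with a finite optimum has an optimal solution
of polynomial bit size, so bounds can be added without changing~$C$ or the
optimal value, while keeping $\log R$ polynomial in the input size.

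As in~\cite{DW20}, we prove optimality by finding a dual solution. The dual
of~\eqref{eq:normal} is $\max\{v^Tx\mid c+Mx=0,\ x\in[0,1]^N\}$. For any dual
feasible~$x$ and any~$\xi$,
\begin{equation}\label{eq:gap}
F(\xi)-\min F\;\le\;F(\xi)-v^Tx\;=\;\sum_j\bigl(t_j(\xi)^+-x_jt_j(\xi)\bigr).
\end{equation}
Half-integral solutions need not exist in our setting
(see~\S\ref{se:budget}), so we obtain $x$ by a separation argument. Define the
\emph{cancellation} of a vector $u$ by
\[
\kappa_j(u)=\min\Bigl\{\sum_i(M_{ij}u_i)^+,\ \sum_i(M_{ij}u_i)^-\Bigr\},
\qquad \kappa(u)=\sum_j\kappa_j(u).
\]
Then
\begin{equation}\label{eq:cancel}
(M_{:j}^Tu)^+=\sum_i(M_{ij}u_i)^+-\kappa_j(u),\qquad
|M_{:j}^Tu|=\sum_i|M_{ij}u_i|-2\kappa_j(u).
\end{equation}
By the second identity, the inequality in~\eqref{eq:tame} is equivalent to
\begin{equation}\label{eq:kappa}
\kappa(u)\le\|u\|_1 .
\end{equation}
A column with one non-zero entry has $\kappa_j=0$. Hence the matrix $M$ of
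Lemma~\ref{le:normal} is tame if and only if $C$ is.

The next lemma says that for a tame matrix, feasibility follows from a test on
each row separately. It is the basis of both Theorem~\ref{th:main} and
Theorem~\ref{th:rate}.

\begin{lemma}\label{le:box}
Let $M$ be tame and let $X=X_1\times\dots\times X_N$, where $X_j$ is a compact
interval of length $q_j\ge0$. Let $\rho_i=\max\{q_j\mid M_{ij}\ne0\}$, with
$\rho_i=0$ for a zero row. If
\begin{equation}\label{eq:margin}
\max_{x\in X}\,\sigma\,(c+Mx)_i\;\ge\;\rho_i
\qquad\text{for all }i\in[r],\ \sigma\in\{-1,1\},
\end{equation}
then $c+Mx=0$ for some $x\in X$.
\end{lemma}

\begin{proof}
Let $h(u)=\max_{x\in X}u^T(c+Mx)$. The set $c+MX$ is compact and convex, so it
suffices to show that $h\ge0$. With $X_j=[l_j,l_j+q_j]$, the first identity
in~\eqref{eq:cancel} and then~\eqref{eq:margin} give
\begin{align*}
h(u)&=u^T(c+Ml)+\sum_jq_j(M_{:j}^Tu)^+\\
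&=\sum_ih(u_ie_i)-\sum_jq_j\kappa_j(u)
\;\ge\;\sum_i\rho_i|u_i|-\sum_jq_j\kappa_j(u).
\end{align*}
For $\tau>0$, let $u^\tau$ be $u$ with the entries having $\rho_i\le\tau$ set
to zero. If $q_j>\tau$, every row with $M_{ij}\ne0$ has $\rho_i>\tau$, so
$\kappa_j(u)=\kappa_j(u^\tau)$. By~\eqref{eq:kappa},
\[
\sum_{j:\,q_j>\tau}\kappa_j(u)\le\kappa(u^\tau)\le\sum_{i:\,\rho_i>\tau}|u_i| .
\]
Integrating over $\tau>0$ yields $\sum_jq_j\kappa_j(u)\le\sum_i\rho_i|u_i|$.
\qed
\end{proof}

We will also use the one-sided derivatives of $F$ along coordinates,
\begin{equation}\label{eq:deriv}
F'(\xi;\sigma e_i)=\sigma c_i+\sum_{j:\,t_j(\xi)>0}\sigma M_{ij}
 +\sum_{j:\,t_j(\xi)=0}(\sigma M_{ij})^+ ,\qquad\sigma\in\{-1,1\}.
\end{equation}
They are integers.

\begin{proof}[of Theorem~\ref{th:main}]
(ii)$\Rightarrow$(i). By Lemma~\ref{le:normal}, it suffices to consider an
interior local minimum $\xi$ of~\eqref{eq:normal} with $M$ tame. Let $X_j$ be
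$\{0\}$, $[0,1]$ or $\{1\}$ according as $t_j(\xi)$ is negative, zero or
positive. The left-hand side of~\eqref{eq:margin} is then
$F'(\xi;\sigma e_i)\ge0$, which settles the rows with $\rho_i=0$.

If $\rho_i=1$, the two derivatives~\eqref{eq:deriv} have a positive sum. If one
of them were zero, $\xi_i$ would be an endpoint of a non-degenerate interval of
minimizers. So both are positive, and hence at least~1. Lemma~\ref{le:box}
gives a dual feasible $x\in X$, for which the right-hand side
of~\eqref{eq:gap} vanishes.

(i)$\Rightarrow$(ii). Suppose that $\kappa(u)>\|u\|_1$, where $\kappa$ is taken
for~$C$. Choose $\sigma_i\in\{-1,1\}$ with $\sigma_iu_i\ge0$. Take $v=0$, all
$w_i=-2$, the box $0\le\sigma_i\xi_i\le1$ for $\xi=(\varphi,\lambda)$, and the
integer vector $c=(a,b)$ given by
\[
\sigma_ic_i=1-\sum_j(\sigma_iC_{ij})^+ .
\]
By~\eqref{eq:cancel}, the objective of~\eqref{eq:problem} equals
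$\|\xi\|_1-\kappa(\xi)$ on the box. Since $\kappa$ vanishes on the coordinate
axes, the origin is the unique minimizer along each of them, so it is an
interior local minimum. But the objective is negative at small positive
multiples of~$u$.

(ii)$\Rightarrow$(iii). Trimming does not increase $\kappa$, so every trimming
$C'$ of $C$ is tame. If $C'$ were an obstruction, its linear dependency $u$
would make the right-hand side of~\eqref{eq:tame} zero and the left-hand side
positive.

(iii)$\Rightarrow$(ii) is Lemma~\ref{le:small} in
Appendix~\ref{ap:obstruction}. \qed
\end{proof}

Theorem~\ref{th:rate} is proved in Appendix~\ref{ap:rate} and
Theorem~\ref{th:test} in Appendix~\ref{ap:test}.

\section{Applications}

With the bounds $\varphi\ge0$ and $\lambda\ge0$, problem~\eqref{eq:problem} is
the Lagrangian dual of
\begin{equation}\label{eq:relax}
\max\{v^Tx+w^Ts\mid s\le Ax+a,\ Bx+b\ge0,\ x\in[0,1]^p,\ s\in[0,1]^m\}.
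\end{equation}
An unrestricted $\lambda_i$ corresponds to an equality constraint. We go
through several relaxations of this form.

\subsection{Sparse Rows and Nearly Acyclic Matrices}

Rows of norm at most~2 can be combined freely. No other row has this property,
because two copies of a row of norm at least~3 form an obstruction. To go
further, one has to take into account how the rows interact.

The \emph{incidence graph} $G(C)$ is the bipartite multigraph with $|C_{ij}|$
edges between row~$i$ and column~$j$. If each of its components has at most one
cycle, then $C$ is tame. Indeed, keep only the rows of an obstruction that take
part in its dependency. With their columns, they give a subgraph of minimum
degree at least~2 that has a vertex of degree at least~3. Some component of
this subgraph has more edges than vertices. In particular, acyclic matrices
(cf.~\cite{DW22}) are tame.

\subsection{Monotone Constraints with a Budget}\label{se:budget}

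Suppose that all rows of $C$ but one have the form $e_j-e_k$ or $\pm e_j$, and
that the non-zero entries of the remaining row $g$ are arbitrary integers of
one sign. Then $C$ is tame. Indeed, the vectors $e_j-e_k$ are orthogonal to the
all-ones vector, while no non-zero trimming of~$g$ is, so there is no
obstruction.

This covers the LP relaxations of three NP-hard problems:
\begin{itemize}
\item precedence-constrained knapsack, with constraints $x_j\le x_k$ and one
 capacity constraint with non-negative integer weights and integer capacity;
\item minimum $st$-cut, written as in~\cite{DW20}, with the additional
 constraint $\sum_jx_j=k$ on the size of the source side;
\item densest $k$-subgraph, with constraints $x_e\le x_j$ for each edge $e$ and
 each of its ends~$j$, and $\sum_jx_j\le k$ over the vertices.
\end{itemize}
These matrices have a dense row and arbitrarily many cycles. The polytopes need
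not be half-integral: the constraints $x_1=\dots=x_p$ and $\sum_jx_j=1$ force
$x_j=1/p$.

\subsection{Fractional Matching}

Let $\pm C$ be the vertex-edge incidence matrix of a graph, as in weighted
$b$-matching or edge cover. Then $\kappa(u)$ is the sum of
$\min\{|u_i|,|u_k|\}$ over the edges $\{i,k\}$ with $u_iu_k<0$. It follows that
\emph{$C$ is tame if and only if no bipartite subgraph has more edges than
vertices}. For necessity, take $u=\pm1$ on the two sides of the subgraph and
$u=0$ elsewhere. For sufficiency, apply the condition to the edges with
$u_iu_k<0$ among the vertices with $|u_i|>\tau$, and integrate over~$\tau$.

Thus the matrix of $K_4$ is tame, although all its rows have three non-zeros.
The matrix of $K_{2,3}$ is not tame, although it is totally unimodular.

\section{Concluding Remarks}

We have shown that an integer matrix in~\eqref{eq:problem} behaves in one of
two ways. If it is not tame, then for some integer data there is a non-optimal
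point that no exact coordinate update can leave. If it is tame, then for all
admissible data every interior local minimum is global, and on bounded
instances exact updates converge linearly in objective value. The two cases can
be distinguished in polynomial time.

The results have limits. Theorem~\ref{th:rate} concerns our choice among the
minimizers, and we do not know whether the midpoint rule used in~\cite{DW20}
admits a polynomial bound. Our bound depends on $\Delta$ rather than
$\log\Delta$, so it is only pseudo-polynomial for matrices with large entries.
The recognition algorithm relies on a deep theorem on disjoint paths and is not
meant for practical use. Finally, we do not claim to outperform flow
algorithms, and the question of~\cite{DW20} whether coordinate-wise
minimization solves a useful class beyond their reach remains open.

\begin{thebibliography}{13}
\bibitem{Bertsekas}
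Bertsekas, D.P.: The auction algorithm: a distributed relaxation method for the
assignment problem. Ann. Oper. Res. 14, 105--123 (1988)
\bibitem{Thesis}
Dlask, T.: Block-Coordinate Descent and Local Consistencies in Linear
Programming. Ph.D. thesis, Czech Technical University in Prague (2022)
\bibitem{DW20}
Dlask, T., Werner, T.: A class of linear programs solvable by coordinate-wise
minimization. In: LION 2020. LNCS, vol. 12096, pp. 52--67. Springer (2020).
arXiv:2001.10467
\bibitem{DW22}
Dlask, T., Werner, T.: Classes of linear programs solvable by coordinate-wise
minimization. Ann. Math. Artif. Intell. 90 (2022)
\bibitem{DW23}
Dlask, T., Werner, T.: Activity propagation in systems of linear inequalities
and its relation to block-coordinate descent in linear programs. Constraints 28
(2023)
\bibitem{EN}
Ene, A., Nguyen, H.L.: Random coordinate descent methods for minimizing
decomposable submodular functions. In: ICML (2015). arXiv:1502.02643
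\bibitem{Kolmogorov}
Kolmogorov, V.: Convergent tree-reweighted message passing for energy
minimization. IEEE Trans. Pattern Anal. Mach. Intell. 28(10), 1568--1583 (2006)
\bibitem{LY}
Liu, C.-H., Yoo, Y.: Disjoint paths problem with group-expressable constraints.
In: STOC (2025)
\bibitem{Tseng}
Tseng, P.: Convergence of a block coordinate descent method for
nondifferentiable minimization. J. Optim. Theory Appl. 109(3), 475--494 (2001)
\bibitem{VW}
Vor\'a\v{c}ek, V., Werner, T.: Convergence of some convex message passing
algorithms to a fixed point. In: ICML (2024). arXiv:2403.07004
\bibitem{Werner}
Werner, T.: A linear programming approach to max-sum problem: a review. IEEE
Trans. Pattern Anal. Mach. Intell. 29(7), 1165--1179 (2007)
\bibitem{WPD}
Werner, T., Pr\r{u}\v{s}a, D., Dlask, T.: Relative interior rule in
block-coordinate descent. In: CVPR (2020). Earlier version by Werner and
Pr\r{u}\v{s}a: arXiv:1910.09488
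\bibitem{Zaslavsky}
Zaslavsky, T.: Signed graphs. Discrete Appl. Math. 4, 47--74 (1982)
\end{thebibliography}

\appendix

\section{Analysis of the Coordinate-Wise Updates}\label{ap:rate}

Throughout this appendix, the assumptions of Theorem~\ref{th:rate} hold. The
main step is to show that a cycle with little progress certifies
near-optimality.

\begin{lemma}\label{le:quiet}
If a cycle decreases $\Phi_\eta$ by less than $\gamma$ and ends at~$\xi$, then
$F(\xi)-\min F\le21N\eta$.
\end{lemma}

\begin{proof}
Consider the functions
\[
\ell_j=\sgn(t_j)\ln(1+|t_j|/\eta),\qquad
\pi_j=\ee^{-|\ell_j|}=\frac{\eta}{\eta+|t_j|}.
\]
We have $\Psi_\eta=\|\ell\|_1$. Moving one variable by $\delta$ changes the
vector $\ell$ by at most $\Delta\delta/\eta$ in norm.

\emph{Step 1: the functions $\ell_j$ barely change during the cycle.} Split the
update of variable $i$ into three moves. The first goes to the nearest
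coordinate minimizer, a point~$\nu^i$. The second goes to the point $\mu^i$
that maximizes $\Psi_\eta$ among the coordinate minimizers. The third goes to
the point actually chosen.

Let the first move have length $\delta_i$ and put
$\alpha_i=\Delta\delta_i/\eta$. The slopes of $F$ along this move are negative
integers, so $F$ decreases by at least~$\delta_i$. The vector $\ell$ changes by
at most $\alpha_i$ in norm. Hence $\Phi_\eta$ decreases by at
least~$\alpha_i$.

On the interval of minimizers $F$ is constant. No $t_j$ with $M_{ij}\ne0$
vanishes in its interior, since $F$ would have a kink there. So each
$\eta+|t_j|$ is affine on this interval. Put
\[
y_{ij}=\ln\frac{\eta+|t_j(\nu^i)|}{\eta+|t_j(\mu^i)|}.
\]
The second move changes $\ell_j$ by $|y_{ij}|$ in absolute value. The
derivative of $\Psi_\eta$ at $\mu^i$ in the direction $\nu^i-\mu^i$ equals
$\sum_j(\ee^{y_{ij}}-1)$ and is non-positive. So the second move decreases
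$\Phi_\eta$ by
\[
-\sum_jy_{ij}\;\ge\;\sum_j(\ee^{y_{ij}}-1-y_{ij})
\;\ge\;\frac13\sum_j\min\{1,y_{ij}^2\}.
\]
The last inequality follows from $\ee^y-1-y\ge y^2/2+y^3/6$ for $y\ge-1$, and
from monotonicity for $y\le-1$.

The third move keeps $F$ and changes $\ell$ by at most $\gamma/r$ in norm.
Summing over the cycle, we get
\[
\sum_i\alpha_i+\frac13\sum_{i,j}\min\{1,y_{ij}^2\}<2\gamma .
\]
As $6\gamma<1$, this gives $\sum_{i,j}y_{ij}^2<6\gamma$. For fixed $j$, at most
$d$ of the $y_{ij}$ are non-zero, so
$\sum_i|y_{ij}|\le\sqrt{6\gamma d}=1/(2N)$. The total change of $\ell_j$ over
all moves is thus at most $3\gamma+1/(2N)\le1/N$. In particular,
\begin{equation}\label{eq:close}
|\ell_j(\mu^i)-\ell_j(\xi)|\le1/N\qquad\text{for all }i,j .
\end{equation}

\emph{Step 2: a box for the dual solution.} Write $\pi_j$ for $\pi_j(\xi)$ and
number the columns so that $\pi_1\le\dots\le\pi_N$. Define
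\[
q_j=\min\Bigl\{1,\ \min_{k\ge j}\ee^{3-2k/N}\pi_k\Bigr\},\qquad
X_j=\begin{cases}[0,q_j]&\text{if }t_j(\xi)\le0,\\
[1-q_j,1]&\text{if }t_j(\xi)>0.\end{cases}
\]
The numbers $q_j$ have three properties.
\begin{itemize}
\item[(a)] $q_j\le\ee^3\pi_j$.
\item[(b)] If $q_j<1$, then $t_j$ has the same non-zero sign at $\xi$ and at
 every~$\mu^i$.
\item[(c)] If $o\in[N]$ and $\pi_o\le\ee^{2/N}\sum_jm_j\pi_j$ with integers
 $m_j\ge0$, then $q_o\le\sum_jm_jq_j$.
\end{itemize}
For (a), take $k=j$. For (b), note that $q_j\ge\min\{1,\ee\,\pi_j\}$. So
$q_j<1$ implies $|\ell_j(\xi)|>1$, and~\eqref{eq:close} applies.

Property (c) is clear if some $j$ with $m_j\ge1$ has $q_j\ge q_o$. Otherwise,
each such $j$ has $q_j<q_o\le1$, so $q_j=\ee^{3-2k/N}\pi_k$ for some $k\ge j$.
Here $k<o$, because all terms with $k\ge o$ are at least~$q_o$. Thus
$q_j\ge\ee^{3-2(o-1)/N}\pi_j$, and
\[
\sum_jm_jq_j\;\ge\;\ee^{3-2o/N}\,\ee^{2/N}\sum_jm_j\pi_j
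\;\ge\;\ee^{3-2o/N}\pi_o\;\ge\;q_o .
\]

\emph{Step 3: the box satisfies~\eqref{eq:margin}.} Fix $i$ and $\sigma$, and
let $J=\{j\mid\sigma M_{ij}t_j(\mu^i)<0\}$. By (b), $X_j$ equals $[0,q_j]$,
$[0,1]$ or $[1-q_j,1]$ according as $t_j(\mu^i)$ is negative, zero or positive.
Comparing with~\eqref{eq:deriv}, we find
\begin{equation}\label{eq:split}
\max_{x\in X}\sigma(c+Mx)_i=F'(\mu^i;\sigma e_i)+\sum_{j\in J}|M_{ij}|q_j .
\end{equation}
The derivative is a non-negative integer. If it is positive,
then~\eqref{eq:split} is at least $1\ge\rho_i$.

If it is zero, a short move from $\mu^i$ in the direction $\sigma e_i$ stays
among the minimizers, so it does not increase~$\Psi_\eta$. Along this move,
$|t_j|$ decreases at the rate $|M_{ij}|$ for $j\in J$ and increases at this
rate for $j\notin J$. Hence
\[
\sum_{j\notin J}|M_{ij}|\pi_j(\mu^i)\le\sum_{j\in J}|M_{ij}|\pi_j(\mu^i).
\]
So every column $o$ with $M_{io}\ne0$, whether in $J$ or not, satisfies
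$\pi_o(\mu^i)\le\sum_{j\in J}|M_{ij}|\pi_j(\mu^i)$. By~\eqref{eq:close},
$\pi_o\le\ee^{2/N}\sum_{j\in J}|M_{ij}|\pi_j$. By (c), the value
of~\eqref{eq:split} is at least $q_o$ for every such~$o$, and therefore at
least~$\rho_i$.

Lemma~\ref{le:box} now gives a dual feasible $x\in X$. By~\eqref{eq:gap}
and~(a),
\[
F(\xi)-\min F\le\sum_jq_j|t_j(\xi)|
\le\ee^3\sum_j\frac{\eta\,|t_j(\xi)|}{\eta+|t_j(\xi)|}\le21N\eta .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:rate}]
Phase $k\ge0$ consists of the cycles run with $\eta=\eta_k=2^{-k}R$. Each phase
is finite because $\Phi_{\eta_k}$ is bounded on the box. We add up the
decreases of $\Phi_{\eta_k}$ during phase~$k$ for $k=0,\dots,K$.

Phase $k$ starts with $F-\min F\le42N\eta_k$, by Lemma~\ref{le:quiet} for
$k\ge1$ and by the choice of $R$ for $k=0$. So the term $2\Delta F/\eta_k$
contributes at most $84\Delta N$ per phase. The function $\Psi_\eta$ is
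non-negative and does not decrease when $\eta$ is halved. Its net increases
during the phases therefore sum to at most its final value, which is at most
$N\ln(1+2^K)\le N(K+1)$. The total decrease is thus at most $85\Delta N(K+1)$.

Every cycle but the last one of a phase decreases $\Phi_\eta$ by at
least~$\gamma$. The last one increases it by at most~$\gamma$, by the estimates
for the three moves in Step~1. So phases $0,\dots,K$ contain at most
\[
(K+1)(85\Delta N/\gamma+2)=(K+1)(2040\,\Delta dN^3+2)
\]
cycles. For $K=\lceil\log_2(21NR/\varepsilon)\rceil$, Lemma~\ref{le:quiet}
gives $F-\min F\le\varepsilon$ at the end of phase~$K$, and $F$ never
increases. By Lemma~\ref{le:normal}, the same gap holds
for~\eqref{eq:problem}. \qed
\end{proof}

\section{Completion of the Proof of Theorem~\ref{th:main}}
\label{ap:obstruction}

Regard row $i$ of $M$ as a sum of distinguishable \emph{units}, namely
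$|M_{ij}|$ copies of $\sgn(M_{ij})e_j$ for each~$j$. A trimming keeps a subset
of the units of each row. Call a row \emph{light} if its norm is~2 and
\emph{heavy} if its norm is at least~3. The \emph{excess} of a matrix is the
sum of $\|M_{i:}\|_1-2$ over its heavy rows.

\begin{lemma}\label{le:small}
An integer matrix that is not tame has an obstruction of excess at most~2.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to at most two heavy rows.} By continuity and
homogeneity, \eqref{eq:kappa} fails for an integer vector. Choose an integer
$u$ with $\kappa(u)\ge\|u\|_1+1$ and with $\|u\|_1$ minimal. After negating
rows, we may assume $u\ge0$.

Take $u_i$ copies of each row $i$, every copy with its own units. Then
$\kappa(u)$ is the largest number of disjoint pairs of opposite units. By a
\emph{pairing} we mean a set of exactly $\|u\|_1+1$ such pairs.

In any pairing, every copy has at least two paired units. Otherwise, deleting
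that copy, say of row~$i$, would destroy at most one pair, and $u-e_i$ would
contradict minimality. There are $2\|u\|_1+2$ paired units in total. So every
copy has exactly two, except for either one copy with four or two copies with
three.

Fix a pairing. If a copy has exactly two paired units, then the same two units
are paired in every other copy of that row. Otherwise we could hand one partner
over to the other copy, and obtain a pairing in which some copy has a single
paired unit.

Let $M'$ be the trimming that keeps the units paired in at least one copy. Its
rows with $u_i=0$ are zero, and its other rows without an exceptional copy are
light. It has either one heavy row, or two heavy rows of norm exactly~3. The
pairing survives in~$M'$, so $u$ violates~\eqref{eq:tame} for~$M'$:
\begin{equation}\label{eq:viol}
\|M'^Tu\|_1<\sum_{i\text{ heavy}}\bigl(\|M'_{i:}\|_1-2\bigr)u_i .
\end{equation}

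\emph{Step 2: factoring out the light rows.} There is a linear map $Q$ whose
kernel is the span of the light rows of~$M'$ and which sends each basis vector
to zero or to a signed basis vector. This is contraction in a signed
graph~\cite{Zaslavsky}. To construct it, start with the identity and treat the
light rows one by one. The current image of a light row is $0$, $\pm e_k$,
$\pm2e_k$ or $\pm e_k\pm e_l$. In the first case do nothing. In the next two,
delete coordinate~$k$. In the last, identify $e_l$ with $e_k$ or $-e_k$ so that
the image vanishes.

The map $Q$ does not increase norms, so~\eqref{eq:viol} remains true with
$\|\sum_{i\text{ heavy}}u_iQM'_{i:}\|_1$ on the left.

\emph{Step 3: one heavy row.} Let it have $n'$ units and image~$s$. Then
$n'-\|s\|_1\ge3$. We have $n'-\|s\|_1=z+2k$, where $z$ counts its units with
image zero and $k$ is the largest number of disjoint pairs of its units with
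opposite non-zero images. So $k\ge2$, or $k,z\ge1$, or $z\ge3$. In each case,
three or four of the units have images that sum to zero. Trimming the row to
these units gives the required obstruction.

\emph{Step 4: two heavy rows.} Let their images be $s,s'$ and their entries in
$u$ be $\alpha,\beta>0$, so that
\begin{equation}\label{eq:two}
\|\alpha s+\beta s'\|_1<\alpha+\beta .
\end{equation}
It suffices to show that the image of one of these rows is a multiple of the
sum of the images of two or three units of the other. Trimming the other row to
those units then gives an obstruction of excess at most~2.

Let $D=\{k\mid s_ks'_k<0\}$. If both $s$ and $s'$ had a non-zero entry
outside~$D$, then~\eqref{eq:two} would fail. By symmetry, assume that the
support of $s$ is~$D$. After renaming and negating coordinates,
$D=\{1,\dots,|D|\}$ and $s\ge0$.
\begin{itemize}
\item If $|D|=0$, then $s=0$. If $|D|=3$, then $s=-s'$.
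\item Let $|D|=1$, so that $s$ is a multiple of $e_1$. Let $m'\le2$ be the norm
 of $s'$ outside~$D$. If $m'=0$, then $s$ is a multiple of~$s'$. If $m'=1$,
 exactly one unit of the second row maps to a coordinate outside~$D$, and the
 images of the other two sum to $s'_1e_1\ne0$. If $m'=2$, then $s'_1=-1$ and
 the norm in~\eqref{eq:two} is at least $(\alpha-\beta)+2\beta$, which is
 impossible.
\item Let $|D|=2$. Two units of the second row have images $-e_1$ and~$-e_2$.
 This settles the case $s=e_1+e_2$, so we may assume $s=2e_1+e_2$. The image of
 the third unit of the second row is not $e_1$ or~$e_2$. If it is $-e_1$, then
 $s=-s'$. If it is zero, then $-s'$ is the sum of the images of two units of
 the first row. If it is $-e_2$, or $\pm e_k$ with $k\notin D$, the norm
 in~\eqref{eq:two} equals
 \[
 |2\alpha-\beta|+|\alpha-2\beta|\qquad\text{or}\qquad
 |2\alpha-\beta|+|\alpha-\beta|+\beta ,
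 \]
 respectively. Both are at least $\alpha+\beta$ by the triangle inequality,
 which is impossible. \qed
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{th:test}}\label{ap:test}

We use the following case of a theorem of Liu and Yoo~\cite{LY}. \emph{For
fixed $k$ and $q$, given an undirected graph, $k$ pairs of vertices and $k$
residues modulo~$q$, one can decide in polynomial time whether the pairs can be
joined by vertex-disjoint paths whose lengths have the given residues.}

Identify the units of $M$ with the edges of $G(M)$, and give each edge the sign
of its unit. Trimmings then correspond to subgraphs.

\paragraph{Obstructions have a bounded shape.}
Suppose that $M$ is not tame. Among the light and heavy rows of the obstruction
from Lemma~\ref{le:small}, choose a minimal linearly dependent set that
contains a heavy row. Let it have $r'$ rows, excess $x\le2$ and $p'$ non-zero
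columns. Its rank is $r'-1$, so $p'\ge r'-1$.

The graph on these rows and columns has $2r'+x$ edges. It is connected by
minimality. All its degrees are at least~2, because every row has a non-zero
coefficient in the dependency. Summing over its vertices,
\[
\sum(\deg-2)=2(2r'+x)-2(r'+p')\le2x+2\le6 .
\]
So there are between one and six \emph{branch vertices}, that is, vertices of
degree at least~3, and their degrees sum to at most~18. The graph therefore
consists of at most nine \emph{threads}: paths, possibly closed, that join
branch vertices and whose inner vertices have degree~2.

\paragraph{Only the signs of the threads matter.}
The \emph{sign} of a thread is the product of its edge signs times $(-1)^k$,
where $k$ is the number of its inner column vertices. Given coefficients $u$ on
the rows, assign a value to each end of a thread. At a row vertex~$i$, the
value is~$u_i$. At a column vertex, it is the sign of the end edge times the
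coefficient of the row of that edge.

The equations $M'^Tu=0$ at the inner columns force one end value to equal the
other times the sign of the thread. Conversely, any two end values related in
this way extend to coefficients on the inner rows that satisfy these equations.

A \emph{pattern} is a multigraph, with loops allowed, that has minimum degree
at least~3, at most nine edges, a sign on each edge, and a type (row or column)
on each vertex. Call it \emph{bad} if real values can be assigned to the ends
of its edges so that
\begin{itemize}
\item on each edge, one value equals the other times the sign of the edge,
\item the values at each column vertex sum to zero, and
\item the values at each row vertex are equal, and at some row vertex they are
 non-zero.
\end{itemize}
We have shown that if $M$ is not tame, then $G(M)$ contains a subdivision of a
bad pattern with matching vertex types and thread signs. Conversely, such a
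subdivision is an obstruction, so $M$ is not tame. The bad patterns form a
finite list that does not depend on~$M$.

\paragraph{Searching for a pattern.}
The obstruction of Lemma~\ref{le:small} has rows of norm at most~4. So we may
first truncate all entries of $M$ to $[-4,4]$, after which $G(M)$ has
polynomial size. Replace each positive edge by a path of length~5 and each
negative edge by a path of length~3.

Consider a thread with $k$ inner columns, $z$ column ends and $n^-$ negative
edges. It has $2k+z$ edges, so its new length is
\[
5(2k+z)-2n^-\equiv z+2(k+n^-)\pmod4 .
\]
Its sign is $(-1)^{k+n^-}$. Given the types of its ends, prescribing the sign
is thus the same as prescribing the new length modulo~4.

For each bad pattern, try all placements of its vertices on distinct original
vertices of the right types. For each placement, try all assignments of
distinct neighbours of these vertices to the corresponding edge ends. There are
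polynomially many choices. After deleting the placed vertices, it remains to
find at most nine vertex-disjoint paths with given ends and given lengths
modulo~4. The theorem of Liu and Yoo does this in polynomial time. \qed

\section{Hardness for Prescribed Linear Terms}\label{ap:hard}

\begin{proposition}
Given $M\in\Z^{2\times N}$ and $c\in\Z^2$ in binary, it is coNP-hard to decide
whether, for every~$v$, all interior local minima of~\eqref{eq:normal} are
global.
\end{proposition}

\begin{proof}
Take a subset-sum instance with positive integers $\alpha_1,\dots,\alpha_k$ and
integer target~$\beta$, and write $\alpha(S)=\sum_{j\in S}\alpha_j$. Index the
columns by $0,\dots,k$ and put
\[
M=\begin{pmatrix}2&0&\cdots&0\\3&6\alpha_1&\cdots&6\alpha_k\end{pmatrix},
\qquad c=\begin{pmatrix}-1\\-6\beta-1\end{pmatrix}.
\]
At a point $\xi$, let $S=\{j\ge1\mid t_j>0\}$ and $T=\{j\ge1\mid t_j\ge0\}$.
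By~\eqref{eq:deriv}, $\xi$ is an interior local minimum if and only if $t_0=0$
and $6\alpha(S)<6\beta+1<6\alpha(T)+3$. These inequalities say that
$\alpha(S)\le\beta\le\alpha(T)$.

Every dual feasible $x$ has $x_0=\frac12$. By complementary slackness, such a
point $\xi$ is a global minimum if and only if
$6\alpha(S)\le6\beta-\frac12\le6\alpha(T)$, that is,
$\alpha(S)<\beta\le\alpha(T)$. Every sign pattern of $t$ occurs at $\xi=0$ for
a suitable~$v$. Hence some $v$ admits a non-global interior local minimum if
and only if $\alpha(S)=\beta$ for some~$S$. \qed
\end{proof}

\end{document}
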